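# Generic stability and its sharpness for pseudomonotone strong vector set-valued equilibrium problems in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parametric strong vector set-valued equilibrium problems of the second type in a reflexive Banach space, on closed convex sets whose barrier cones have nonempty interior. Stability theorems of Wang (2015) assert that the set $G$ of parameters with a nonempty bounded solution set is open. With closedness understood in norm, we show that this fails, and we determine what is true. Under Wang's convexity, closedness and pseudomonotonicity hypotheses, with an upper semicontinuous constraint mapping, $G$ is an $F_\sigma$ set and the set $H$ of solvable parameters is a $G_{\delta\sigma}$ set. Hence nonemptiness and boundedness are stable outside a meager set. On every fixed constraint set whose asymptotic cone is not locally compact, every such pair $G\subseteq H$ occurs, already for jointly continuous convex minimization. Without pseudomonotonicity, for a separable decision space and a Polish parameter space, the corresponding sets $G$ for the dual problem on such a constraint set are exactly the Borel sets.

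**MSC:** 49J40; 49K40; 90C31; 54H05

**Keywords:** strong vector set-valued equilibrium problems; nonemptiness and boundedness; generic stability; Borel classes

## 1 Introduction

Let $X$ be a real reflexive Banach space. Let $Y$ be a real normed space ordered by a pointed closed convex cone $C\ne\{0\}$, whose interior may be empty. Suppose that a closed convex set $K(p)\subseteq X$ and a set-valued mapping $F(z,\cdot,\cdot)$ depend on parameters $p$ and $z$ in metric spaces $Z_1$ and $Z_2$. The perturbed strong vector set-valued equilibrium problem of the second type asks for $\bar x\in K(p)$ with

$$\text{(PSSVSEP)}\qquad F(z,\bar x,y)\cap C\neq\emptyset,\quad\forall y\in K(p).$$

Its dual asks for $\bar x\in K(p)$ with

$$\text{(PDSSVSEP)}\qquad F(z,y,\bar x)\cap -C\neq\emptyset,\quad\forall y\in K(p).$$

Write $S(p,z)$ and $S^D(p,z)$ for the solution sets, and put

$$G=\{(p,z):S(p,z)\text{ is nonempty and bounded}\},\qquad H=\{(p,z):S(p,z)\ne\emptyset\}.$$

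The persistence of nonempty bounded solution sets under perturbation was studied for variational inequalities by He [2] and by Fan and Zhong [3]. Hu and Fang [4] treated bifunction variational inequalities, and Zhong, Huang and Cho [5] treated set-valued vector equilibrium problems. The closest work to ours is that of Wang [1] on strong problems. The stability theorems there have two conclusions: a point of $G$ at which $K$ is continuous is an interior point of $G$, and limits of nearby solutions are solutions.

The proof of the first conclusion in [1] takes a limit, along a sequence supplied by reflexivity, in a closed subset of $Z_2\times X$. That sequence converges only weakly, and the set need not be weakly closed even though its sections are convex. This distinction is familiar from Mosco convergence [6]. Example 4.1 shows that the conclusion itself fails. It is therefore natural to ask for the strongest conclusion that the hypotheses allow.

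We answer this question for *admissible* families, that is, families satisfying the convexity, closedness, pseudomonotonicity and barrier cone hypotheses of [1] (Definition 2.1).

1. If $K$ is upper semicontinuous, then $G$ is $F_\sigma$ and $H$ is $G_{\delta\sigma}$. Thus $G\setminus\operatorname{int}G$ is meager. No separability is required. The same holds for lower semicontinuous $K$ under joint closedness and a common barrier cone condition (Theorem 3.2).
2. For a fixed unbounded $K$, the possible sets $G$ are exactly the open sets if the asymptotic cone of $K$ is locally compact. Otherwise every pair $G\subseteq H$ allowed by item 1 occurs (Theorem 4.1).
3. For fixed bounded constraint sets, we characterize the finite-dimensional linear images of solution mappings. The single-valued ones are exactly the bounded functions of Baire class one (Theorem 4.2).

We also show that pseudomonotonicity is essential. Without it, for separable $X$, a Polish parameter space, and a fixed $K$ whose asymptotic cone is not locally compact, the dual problem produces exactly the Borel sets (Theorem 4.3). Our positive results concern the second type of problem. Our examples are single-valued, so they also apply to the first type in [1].

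Generic stability is usually derived from Fort's theorem [7], applied to an upper semicontinuous solution mapping; see [8] for a recent instance. Here upper semicontinuity is not available. Our positive results are closer in spirit to Namioka's theorem [9]. Descriptive properties of attainment sets have also been studied for linear functionals [10]. To our knowledge, the classifications above are new.

Section 2 collects the hypotheses and tools. Section 3 proves the upper bounds and generic stability. Section 4 contains the matching constructions.

## 2 Notations and preliminaries

Topological terms refer to the norm unless stated otherwise, and $\mathbb B$ is the closed unit ball of $X$. For a nonempty closed convex set $K$, let $K^\infty=\{d:K+d\subseteq K\}$ be its asymptotic cone. It contains the direction of every ray in $K$.

The barrier cone $\operatorname{barr}\Omega$ of a set $\Omega\subseteq X$ consists of the functionals bounded above on $\Omega$. If it has nonempty interior, then by Baire's theorem the support function of $\Omega$ is bounded above on some ball. Hence there are $\ell\in X^*$ and $c\ge0$ with

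$$\|x\|\le \ell(x)+c,\quad\forall x\in\Omega. \tag{2.1}$$

This is the well-positioned situation of [11]. If (2.1) holds on $K$, then $\|d\|\le\ell(d)$ on $K^\infty$.

Semicontinuity of set-valued mappings is meant in the sense of Berge, as in [1]. A $G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets. A locally finite union of $F_\sigma$ sets is $F_\sigma$. If $E$ is a countable union of closed sets, then $E\setminus\operatorname{int}E$ is covered by their boundaries and is therefore meager.

Throughout, each $K(p)$ is nonempty, closed and convex, with $\operatorname{int}\operatorname{barr}K(p)\neq\emptyset$. Put $\Omega=\bigcup_pK(p)$. The sets $F(z,x,y)\subseteq Y$, for $x,y\in\Omega$, are nonempty. Define

$$M_z(y)=\{x\in\Omega:F(z,y,x)\cap-C\ne\emptyset\},\qquad N_z(y)=\{x\in\Omega:F(z,x,y)\cap C\neq\emptyset\}.$$

**Definition 2.1** The family $(K,F)$ is *admissible* if the following hold for every $p$.

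**(H1)** For all $z\in Z_2$, $x,y_1,y_2\in K(p)$ and $t\in(0,1)$, we have $F(z,x,x)=\{0\}$ and
$$tF(z,x,y_1)+(1-t)F(z,x,y_2)\subseteq F(z,x,ty_1+(1-t)y_2)+C.$$
Moreover, $\operatorname{co}A\subseteq\bigcup_{y\in A}M_z(y)$ for every finite $A\subseteq K(p)$.

**(H2)** For every $y\in K(p)$, the set $\{(z,x)\in Z_2\times K(p):x\in M_z(y)\}$ is closed.

**(H3)** For all $z\in Z_2$ and $y\in K(p)$, the set $N_z(y)\cap K(p)$ is closed and is contained in $M_z(y)$.

Conditions (H1) and (H2) are the assumptions on $F$ in [1, Theorem 4.1]. The last part of (H1) is called strong type II $C$-diagonal quasi-convexity there. Condition (H3) adds the remaining assumptions of the existence theorem [1, Theorem 3.1]. Its inclusion is type II $C$-pseudomonotonicity.

We use the following classical results.

**Lemma 2.1**

(i) [12] *Let $M(y)$, $y\in K$, be compact subsets of a Hausdorff topological vector space containing the nonempty set $K$. If $\operatorname{co}A\subseteq\bigcup_{y\in A}M(y)$ for every finite $A\subseteq K$, then the sets $M(y)$ have a common point.*

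(ii) [13] *A lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph.*

(iii) [14, Section 4.4] *Every metric space has a base that is a countable union of locally finite families.*

(iv) [15] *A weakly null sequence in a Banach space, with norms bounded away from zero, has a basic subsequence.*

(v) [16, Theorem 13.7] *Every Borel subset of a Polish space is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$.*

(vi) [16, Theorem 18.18] *If $Z,T$ are Polish and $\Gamma\subseteq Z\times T$ is Borel with compact sections $\Gamma_z$, then its projection to $Z$ is Borel.*

In the next two lemmas we fix $(p,z)$, omit it from the notation, and regard $M(y)$ and $N(y)$ as subsets of $K$. The first lemma records the usual Minty argument.

**Lemma 2.2** *Assume* (H1) *and* (H2).

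(i) *Each $M(y)$ is closed and convex and contains $y$. If $K$ is bounded, then $S^D\neq\emptyset$.*

(ii) *Let $u,x,w\in K$, $0<t<1$ and $v=(1-t)x+tw$. If $x\in M(u)$ and $F(u,v)\subseteq C$, then $F(u,w)\subseteq C$. The condition $F(u,v)\subseteq C$ is automatic when $v=u$.*

(iii) *If* (H3) *also holds, then $S=S^D$. Moreover, a point $x\in K$ belongs to $S$ as soon as $x\in M(u)$ for all $u\in K$ near $x$.*

*Proof* (i) Let $a_i\in F(y,x_i)\cap-C$ for $i=1,2$. By (H1), some $b\in F(y,tx_1+(1-t)x_2)$ lies in $ta_1+(1-t)a_2-C\subseteq-C$. So $M(y)$ is convex. It is closed by (H2), and it contains $y$ by (H1). For bounded $K$, apply Lemma 2.1(i) in the weak topology.

(ii) Take $a\in F(u,x)\cap-C$ and any $b\in F(u,w)$. Then $(1-t)a+tb\in F(u,v)+C\subseteq C$, so $b\in C$.

(iii) Suppose that $x\in M(u)$ for all $u\in K$ near $x$, and let $w\in K$. By (ii), $(1-t)x+tw\in N(w)$ for small $t>0$. Hence $x\in N(w)$, and so $x\in S$. In particular $S^D\subseteq S$. The reverse inclusion follows from (H3). □

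Fix $\ell,c$ satisfying (2.1) on $K$. For $r>\inf_K\ell$, let $S_r^D$ be the dual solution set on the bounded set $K_r=K\cap\{\ell\le r\}$. Put

$$R=\{d\in K^\infty:y+td\in M(y),\ \forall y\in K,\ t>0\}.$$

The equivalence of (I) and (II) below appears in [1, Theorem 3.1]. We give a proof because we need it without (H3).

**Lemma 2.3** *Under* (H1) *and* (H2), *the following are equivalent:*

(I) *$S^D$ is nonempty and bounded;*

(II) *$R=\{0\}$;*

(III) *$S_r^D\cap\{\ell=r\}=\emptyset$ for some positive integer $r>\inf_K\ell$.*

*Proof* Let $d\in R\setminus\{0\}$. Then $\ell(d)>0$, and $d\in M(y)^\infty$ for every $y$. Thus $S^D+d\subseteq S^D$, and (I) fails. Each $S_r^D$ is nonempty by Lemma 2.2(i). Moving one of its points in direction $d$ until $\ell=r$ shows that (III) fails.

Conversely, suppose that (I) or (III) fails. Then there are $r_k\to\infty$ and $x_k\in S^D_{r_k}$ with $\ell(x_k)\to\infty$. This is clear if (III) fails or $S^D$ is unbounded. If $S^D=\emptyset$, take any $x_k\in S_k^D$ for large $k$: a bounded subsequence would have a weak cluster point in $S^D$.

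By (2.1), a subsequence of $x_k/\ell(x_k)$ converges weakly to some $d$ with $\ell(d)=1$. For $y\in K$, $t>0$ and large $k$, convexity gives $y+t(x_k-y)/\ell(x_k)\in M(y)$. Hence $y+td\in M(y)$, and $d\in R\setminus\{0\}$. □

## 3 The parameters with nonempty and bounded solution sets for (PSSVSEP)

In this section we bound the Borel classes of $G$ and $H$. Put $\Lambda=Z_1\times Z_2$. For $\lambda=(p,z)$, write $K_\lambda=K(p)$ and $M_\lambda=M_z$. We consider two kinds of constraint perturbation.

**(U)** $K$ is upper semicontinuous on $Z_1$.

**(L)** $K$ is lower semicontinuous on $Z_1$, $\operatorname{int}\operatorname{barr}\Omega\ne\emptyset$, and $\{(z,y,x):x\in M_z(y)\}$ is closed in $Z_2\times\Omega\times\Omega$.

The difficulty is that excluding one point from $S(\lambda)$ is an open condition on $\lambda$, whereas we must exclude a whole weakly compact set. We use pseudomonotonicity to replace these open conditions by closed ones, which can be intersected freely.

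**Theorem 3.1** *Let $(K,F)$ be admissible. Suppose that $K$ is constant or that* (L) *holds. Then, for every bounded closed convex set $V\subseteq X$, the set $\{\lambda:S(\lambda)\cap V=\emptyset\}$ is $F_\sigma$.*

*Proof* For each bounded open convex set $W\subseteq X$, we construct an $F_\sigma$ set $E$ with

$$\{\lambda:S(\lambda)\cap\overline W=\emptyset\}\subseteq E\subseteq\{\lambda:S(\lambda)\cap W=\emptyset\}. \tag{3.1}$$

This suffices. Indeed, a closed convex set that misses the weakly compact set $V$ has positive distance from it. We may therefore take the union of the sets $E$ associated with $W=\{x:\operatorname{dist}(x,V)<1/n\}$, $n\geq1$.

*Step 1. Tests.* Let $\mathcal K=\{(\lambda,x):x\in K_\lambda\}$. Let $\mathcal S$ consist of the constant selections of $\lambda\mapsto K_\lambda$ if $K$ is constant, and of all continuous selections otherwise. The set $\mathcal S$ is convex. By Lemma 2.1(ii), one of its members passes through each point of $\mathcal K$. By (H2) or (L), for each $s\in\mathcal S$ the set

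$$O(s)=\{(\lambda,x)\in\mathcal K:x\notin M_\lambda(s(\lambda))\}$$

is open in $\mathcal K$.

Given $y,w\in\mathcal S$ and $0<t<1/2$, put

$$A_j(\lambda,x)=(1-jt)\,y(\lambda)+jt\big((1-t)x+t\,w(\lambda)\big),\qquad j=1,2.$$

Call $\tau=(U,y,w,t)$ a *test* if $U\subseteq\Lambda$ is open and

$$A_2(\lambda,x)\notin M_\lambda(w(\lambda)),\quad\forall\lambda\in U,\ x\in K_\lambda\cap W. \tag{3.2}$$

Write $U_\tau=U$ and, for $s\in\mathcal S$, define

$$O_\tau=\{(\lambda,x)\in\mathcal K:\lambda\in U,\ A_1(\lambda,x)\notin M_\lambda(y(\lambda))\},$$

$$P_\tau(s)=\{\lambda\in\Lambda:A_1(\lambda,s(\lambda))\in M_\lambda(A_2(\lambda,s(\lambda)))\}.$$

The set $O_\tau$ is open in $\mathcal K$. Its section at $\lambda$ is weakly open in $K_\lambda$, since the complement of that section is closed and convex. The set $P_\tau(s)$ is closed, since $A_j(\cdot,s(\cdot))\in\mathcal S$. We claim:

(a) if $(\lambda,s(\lambda))\in O_\tau$, then $\lambda\in P_\tau(s)$;

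(b) if $\lambda\in U_\tau\cap P_\tau(s)$ and $s(\lambda)\in W$, then $s(\lambda)\notin S(\lambda)$;

(c) if $x\in K_\lambda\setminus S(\lambda)$, then $(\lambda,x)\in O_\tau$ for some test $\tau$.

We suppress $\lambda$ when it is fixed. For (a), note that $A_1$ is the midpoint of $y$ and $A_2$. Hence $A_1\in M(y)\cup M(A_2)$ by (H1).

For (b), suppose that $x=s(\lambda)$ is a solution. Put $v=(1-t)x+tw$ and $u=A_2(\lambda,x)$. Then $u=(1-\theta)A_1+\theta v$ with $\theta=t/(1-t)\in(0,1)$. Since $A_1\in M(u)$, Lemma 2.2(ii) gives $F(u,v)\subseteq C$. Since $x\in M(u)$, a second application gives $F(u,w)\subseteq C$. By (H3), $u\in M(w)$, which contradicts (3.2).

For (c), use $S=S^D$ to choose $s,w\in\mathcal S$ with $s(\lambda)=x$ and $(\lambda,x)\in O(w)$. Choose $\rho>0$ and an open set $U\ni\lambda$ such that $O(w)$ contains every $(\mu,u)\in\mathcal K$ with $\mu\in U$ and $\|u-x\|<2\rho$. Shrink $U$ so that $\|s-x\|<\rho$ and $w$ is bounded on $U$.

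Put $y=(1-2t)s+2tw$. As $t\to0$, both $y(\mu)$ and $A_2(\mu,x')$ tend to $s(\mu)$, uniformly for $\mu\in U$ and $x'\in W$. So for small $t$ we obtain a test with $y(\lambda)\notin M_\lambda(w(\lambda))$. At $(\lambda,x)$ we have

$$A_1=x+(2t-t^2)(w-x),\qquad y=x+2t(w-x).$$

Thus $y$ lies strictly between $A_1$ and $w$. If $A_1\in M(y)$, then Lemma 2.2(ii) and (H3) would give $y\in M(w)$. Hence $(\lambda,x)\in O_\tau$.

*Step 2. The set $E$.* For a finite, possibly empty, set $\sigma$ of tests, put

$$P(\sigma,s)=\{\lambda:s(\lambda)\notin W\}\cup\bigcup_{\tau\in\sigma}P_\tau(s),\qquad L(\sigma)=\bigcap_{\tau\in\sigma}U_\tau\cap\bigcap_{s\in\mathcal S}P(\sigma,s).$$

Each $P(\sigma,s)$ is closed. So $L(\sigma)$ is the intersection of an open set and a closed set, and is $F_\sigma$. By (b), $S(\lambda)\cap W=\emptyset$ for $\lambda\in L(\sigma)$.

We now restrict the tests by a standard separable reduction. Take a base $\mathcal B=\bigcup_n\mathcal B_n$ of $\Lambda$, with the families $\mathcal B_n$ increasing and locally finite. Make the following choices whenever they are possible.

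- For $D\in\mathcal B$, $s\in\mathcal S$ and $n\ge1$, choose a test $\tau(D,s,n)$ whose set $O_\tau$ contains $\{(\mu,x)\in\mathcal K:\mu\in D,\ \|x-s(\mu)\|<1/n\}$.
- For $D\in\mathcal B$ and a finite set $\sigma$ of tests, choose $s(D,\sigma)\in\mathcal S$ with $D\cap P(\sigma,s(D,\sigma))=\emptyset$.

For $\mathcal F\subseteq\mathcal B$, let $\mathcal S(\mathcal F)$ and $\mathcal T(\mathcal F)$ be the smallest sets of selections and tests closed under these two operations with $D\in\mathcal F$, and under rational convex combinations of selections. They are countable when $\mathcal F$ is finite. For any $\mathcal F$, each of their elements is generated from a finite subfamily. Define

$$E=\bigcup_{\emptyset\ne\mathcal F\subseteq\mathcal B\text{ finite}}\Big(\bigcap_{D\in\mathcal F}D\ \cap\bigcup_{\sigma\subseteq\mathcal T(\mathcal F)\text{ finite}}L(\sigma)\Big).$$

Each term is $F_\sigma$, and the terms with $\mathcal F\subseteq\mathcal B_n$ form a locally finite family. Hence $E$ is $F_\sigma$. It satisfies the second inclusion in (3.1).

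*Step 3. The first inclusion.* Suppose that $S(\lambda)\cap\overline W=\emptyset$. Let $\mathcal F=\{D\in\mathcal B:\lambda\in D\}$ and

$$Q=\overline W\cap\overline{\{s(\lambda):s\in\mathcal S(\mathcal F)\}}.$$

This set is bounded, closed and convex, so it is weakly compact.

Let $x\in Q$. By (c), some $O_\tau$ contains $(\lambda,x)$. For a suitable $n$, it then contains all $(\mu,u)\in\mathcal K$ with $\mu$ near $\lambda$ and $\|u-x\|<3/n$. Choose $s\in\mathcal S(\mathcal F)$ with $\|s(\lambda)-x\|<1/n$. By continuity of $s$, the test $\tau'=\tau(D,s,n)$ is defined for a sufficiently small $D\in\mathcal F$. It belongs to $\mathcal T(\mathcal F)$, and $(\lambda,x)\in O_{\tau'}$.

Weak compactness now gives a finite $\sigma\subseteq\mathcal T(\mathcal F)$ with

$$\lambda\in\bigcap_{\tau\in\sigma}U_\tau,\qquad\{\lambda\}\times Q\subseteq\bigcup_{\tau\in\sigma}O_\tau.$$

By (a), $\lambda\in P(\sigma,s)$ for all $s\in\mathcal S(\mathcal F)$. Suppose that $\lambda\notin P(\sigma,s)$ for some $s\in\mathcal S$. Then some $D\in\mathcal F$ misses this closed set. So $s(D,\sigma)$ is defined and belongs to $\mathcal S(\mathcal F)$, yet $\lambda\notin P(\sigma,s(D,\sigma))$. This is a contradiction. Therefore $\lambda\in L(\sigma)$. Since $\sigma$ is generated from finitely many members of $\mathcal F$, we have $\lambda\in E$. □

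**Theorem 3.2** *Let $(K,F)$ be admissible and satisfy* (U) *or* (L). *Then $G$ is $F_\sigma$ and $H$ is $G_{\delta\sigma}$ in $Z_1\times Z_2$.*

*Proof* First suppose that $K$ is constant or that (L) holds. By Theorem 3.1, $H=\bigcup_{r\geq1}\{\lambda:S(\lambda)\cap r\mathbb B\ne\emptyset\}$ is $G_{\delta\sigma}$.

Take $\ell,c$ as in (2.1). For each positive integer $r$, the set $Z_1^r=\{p:\inf_{K(p)}\ell<r\}$ is open. On it, $K_r(p)$ is the closure of $K(p)\cap\{\ell<r\}$. So the admissible family $(K_r,F)$ again has a constant constraint set or satisfies (L). Put $V_r=\{x\in X:\ell(x)=r,\ \|x\|\le r+c\}$. Lemmas 2.2 and 2.3 give

$$G=\bigcup_{r\ge1}\{\lambda\in Z_1^r\times Z_2:S_r^D(\lambda)\cap V_r=\emptyset\}.$$

This set is $F_\sigma$ by Theorem 3.1.

Now assume (U). We reduce to constant constraint sets by an argument on upper semicontinuity that goes back to Choquet [17]. Put

$$T_n=\{p\in Z_1:K(q)\setminus n\mathbb B\subseteq K(p)\text{ whenever }\operatorname{dist}(p,q)<1/n\}.$$

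These sets cover $Z_1$. Otherwise there are $q_n\to p$ and $x_n\in K(q_n)\setminus K(p)$ with $\|x_n\|>n$. The complement of $\{x_n:n\ge1\}$ is then an open neighborhood of $K(p)$ containing no $K(q_n)$, contrary to (U).

Two points of $T_n$ at distance less than $1/n$ have the same set $K(\cdot)\setminus n\mathbb B$. Also, $T_n$ is closed. Indeed, if $p_k\in T_n$ and $p_k\to p$, then $K(p_k)\setminus n\mathbb B$ is eventually a fixed set $J$, and $J\subseteq K(p)$ by (U). If $\operatorname{dist}(p,q)<1/n$, then $\operatorname{dist}(p_k,q)<1/n$ for large $k$, so $K(q)\setminus n\mathbb B\subseteq J\subseteq K(p)$.

Thus $T_n$ splits into closed classes, at mutual distance at least $1/n$, on each of which $K(\cdot)\setminus n\mathbb B$ is constant. Let $p,q$ lie in one class, and fix $z$. We show that membership in $G$, and in $H$, is the same for $(p,z)$ and $(q,z)$.

Let $0\neq d\in R(q,z)$. A ray of $K(q)$ eventually lies in $K(p)$, so $d\in K(p)^\infty$. Given $y\in K(p)$ and $t>0$, choose $t'>t$ so that $u=y+t'd$ has norm greater than $n$. Then $u\in K(q)$, so $u+d\in M_z(u)$. The point $u$ lies strictly between $u+d$ and $y$ in $K(p)$. Lemma 2.2(ii) and (H3) give $u\in M_z(y)$, and convexity gives $y+td\in M_z(y)$. By symmetry, $R(p,z)=R(q,z)$. Lemma 2.3 now settles the assertion for $G$.

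If $(p,z)\in H\setminus G$, then $S(p,z)$ contains a point $x$ with $\|x\|>n$. The sets $K(p)$ and $K(q)$ coincide near $x$, so $x\in S(q,z)$ by Lemma 2.2(iii). This settles the assertion for $H$.

By the constant case, the part of $G$ over each class is $F_\sigma$, and the part of $H$ is $G_{\delta\sigma}$. Both properties are preserved by unions over uniformly separated closed classes and by the countable union over $n$. □

**Corollary 3.1** *Let $(K,F)$ be admissible.*

(I) *Under* (U) *or* (L), *the set $G\setminus\operatorname{int}G$ is meager.*

(II) *Suppose that $X$ is separable, and that $K$ is constant or* (L) *holds. Then, for every $\lambda_0$ outside a meager set,*

$$\lambda_k\to\lambda_0,\quad x_k\in S(\lambda_k),\quad x_k\rightharpoonup x\quad\Longrightarrow\quad x\in S(\lambda_0). \tag{3.3}$$

*Proof* Part (I) follows from Theorem 3.2. For (II), consider the sets $V=r\mathbb B\cap\{b\ge\beta\}$, where $r\in\mathbb N$, $\beta\in\mathbb Q$, and $b$ ranges over a countable dense subset of $X^*$. Each $E_V=\{\lambda:S(\lambda)\cap V=\emptyset\}$ is $F_\sigma$. Let $\lambda_0$ lie outside the meager set $\bigcup_V(E_V\setminus\operatorname{int}E_V)$.

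Suppose that (3.3) fails. Choose $r\geq\sup_k\|x_k\|$ and strictly separate $x$ from $S(\lambda_0)\cap r\mathbb B$. We obtain one of the sets $V$ that misses $S(\lambda_0)$ and contains $x_k$ for large $k$. Then $\lambda_0\in E_V\setminus\operatorname{int}E_V$, a contradiction. □

**Remark 3.1** If $Z_1$ and $Z_2$ are complete, these conclusions hold on a dense $G_\delta$ set of parameters. Compared with [1], only one of the two semicontinuity properties of $K$ is required, at the price of joint closedness and a common barrier cone condition in case (L). Also, (3.3) allows weak limits.

## 4 Sharpness analysis for (PSSVSEP) and (PDSSVSEP)

In this section we show that the preceding conclusions are optimal. Except in Example 4.2, $K$ is constant and the parameter space is $Z=Z_2$.

Fix $e\in C\setminus\{0\}$. If $g:Z\times K\to\mathbb R$ is jointly continuous and convex in its second variable, put

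$$F(z,x,y)=\{(g(z,y)-g(z,x))e\}. \tag{4.1}$$

This family is admissible, and $S(z)=S^D(z)=\operatorname{argmin}_Kg(z,\cdot)$. Being single-valued and continuous, $F$ also satisfies all the hypotheses on the mapping in Theorems 4.1 and 4.2 and Corollaries 4.1 and 4.2 of [1].

For a closed set $E\subseteq Z$, let $\delta(z)=\min\{1,\operatorname{dist}(z,E)\}$, with $\delta=1$ if $E=\emptyset$. For $k\ge1$ define

$$\varphi_k^E(z)=\big(1-|k-1/\delta(z)|\big)_+\quad(z\notin E),\qquad\varphi_k^E(z)=0\quad(z\in E).$$

Each $\varphi_k^E$ is continuous and vanishes where $\delta\le1/(k+1)$. On $Z\setminus E$ these functions form a locally finite partition of unity, and at most two are nonzero at any point.

**Example 4.1** Let $E_1,E_2,\ldots$ be closed subsets of $Z$. Let $(e_{n,k})$ be the standard basis of the Hilbert space $\mathcal H=\ell^2(\mathbb N\times\mathbb N)$. Put

$$a_n(z)=2^{-n/2}\sum_k\sqrt{\varphi_k^{E_n}(z)}\;e_{n,k},\qquad a(z)=\sum_na_n(z). \tag{4.2}$$

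These mappings are bounded and have continuous coordinates, so they are weakly continuous. Moreover, $\|a(z)\|^2=\sum_{n:\,z\notin E_n}2^{-n}$. Take

$$K=\{(t,v)\in\mathbb R\times\mathcal H:\|v\|\le t\},\qquad g(z,(t,v))=t-\langle a(z),v\rangle.$$

The cone $\operatorname{barr}K=-K$ has nonempty interior, and $g$ is jointly continuous. We have $S(z)=\{0\}$ for $z\in\bigcup_nE_n$, and $S(z)=\mathbb R_+(1,a(z))$ otherwise.

Now let $Z=[0,1]$, and let $E_n$ be a closed nowhere dense set of measure greater than $1-1/n$. This linear problem has a unique solution for almost every parameter, yet $G$ has no interior point. Conclusion (I) of each of the four stability results of [1] fails at every point of $G$.

To treat arbitrary constraint sets, let $K$ be unbounded and translate it so that $0\in K$. Then $K^\infty\subseteq K$. Take $\ell,c$ as in (2.1) and put

$$B=\{d\in K^\infty:\ell(d)=1\}.$$

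This is a bounded closed convex base of $K^\infty$. It is compact exactly when $K^\infty$ is locally compact.

**Lemma 4.1** *Suppose that $B$ is not compact.*

(i) *There are $d_i\in B$ and a weakly null sequence $b_i\in X^*$ with $\langle b_i,d_j\rangle=\delta_{ij}$.*

(ii) *Let $E_1,E_2,\ldots$ be closed subsets of $Z$. There are bounded weakly continuous mappings $\alpha_n:Z\to X^*$ and points $d(z)\in B$ such that $\alpha_n(z)=0$ for $z\in E_n$, and $\langle\alpha_n(z),d(z)\rangle\ge1$ for $z\notin E_n$.*

*Proof* (i) Choose $d_i\in B$ with $d_i\rightharpoonup d\in B$ and $\inf_i\|d_i-d\|>0$. By Lemma 2.1(iv), we may assume that $(d_i-d)$ is basic. Its coefficient functionals extend to a bounded sequence $(f_i)$ in $X^*$. After passing to a further subsequence, $f_i\rightharpoonup f$, and $f$ vanishes on every $d_j-d$. Put

$$b_i=f_i-f-\langle f_i-f,d\rangle\ell.$$

Then $b_i\rightharpoonup0$, $\langle b_i,d\rangle=0$ and $\langle b_i,d_j-d\rangle=\delta_{ij}$.

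(ii) Reindex the sequences in (i) by $\mathbb N\times\mathbb N$, and put

$$\alpha_n(z)=2^{n+1}\sum_k\varphi_k^{E_n}(z)\,b_{n,k}.$$

This mapping is bounded, vanishes on $E_n$, and is norm continuous off $E_n$. It is weakly continuous at points of $E_n$ because $b_{n,k}\rightharpoonup0$ as $k\to\infty$. Given $z$, choose $k(n)$ with $\varphi^{E_n}_{k(n)}(z)\ge1/2$ if $z\notin E_n$, and put $k(n)=1$ otherwise. Then $d(z)=\sum_n2^{-n}d_{n,k(n)}\in B$ has the required property. □

**Theorem 4.1** *Let $Z$ be a metric space, and let $K\subseteq X$ be unbounded, closed and convex, with $\operatorname{int}\operatorname{barr}K\ne\emptyset$. Consider all admissible families over $Z$ with the constant constraint set $K$.*

(I) *If $K^\infty$ is locally compact, the sets $G$ that occur are exactly the open subsets of $Z$.*

(II) *If $K^\infty$ is not locally compact, the pairs $(G,H)$ that occur are exactly those for which $G\subseteq H\subseteq Z$, $G$ is $F_\sigma$, and $H$ is $G_{\delta\sigma}$. Each pair is realized by* (4.1), *with $g$ jointly continuous and each $g(z,\cdot)$ convex and $1$-Lipschitz.*

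*Proof* (I) Let $z_k\notin G$ and $z_k\to z$. By Lemma 2.3, there are $d_k\in R(z_k)\cap B$. A subsequence converges to some $d\in B$, and (H2) gives $d\in R(z)$. So $z\notin G$, and $G$ is open. Conversely, an open set $G$ is realized by $g(z,x)=\min\{1,\operatorname{dist}(z,Z\setminus G)\}\,\ell(x)$.

(II) Necessity follows from Theorem 3.2. For sufficiency, write

$$G=\bigcup_iG_i,\qquad Z\setminus H=\bigcap_m\bigcup_jE_{m,j},$$

where all $G_i$ and $E_{m,j}$ are closed and the sets $\bigcup_jE_{m,j}$ decrease with $m$. Apply Lemma 4.1(ii) to this entire countable family of closed sets. Denote the resulting mappings by $\alpha_i$ and $\alpha_{m,j}$, and the points by $d(z)$. Define

$$u_i(z,x)=\big(\ell(x)-\langle\alpha_i(z),x\rangle\big)_+,\qquad v_{m,j}(z,x)=\big(m-\ell(x)-m\langle\alpha_{m,j}(z),x\rangle\big)_+.$$

Each function is jointly continuous, convex in $x$, and Lipschitz in $x$ uniformly in $z$. Put

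$$g=\sum_i\varepsilon_iu_i+\sum_{m,j}\varepsilon_{m,j}v_{m,j}.$$

Choose the positive weights so that the weighted Lipschitz constants have sum at most $1$ and $\sum_{m,j}m\,\varepsilon_{m,j}<\infty$. The series converges uniformly on each $Z\times r\mathbb B$, so $g$ has the stated regularity.

If $z\in G_i$, then $g(z,x)\ge\varepsilon_i(\|x\|-c)$ on $K$. Hence $S(z)$ is nonempty and bounded.

Suppose that $z\notin G$, and let $x=t\,d(z)$ with $t\ge1$. Every $u_i(z,x)$ is zero. The value $v_{m,j}(z,x)$ is zero if $z\notin E_{m,j}$, and equals $(m-t)_+$ otherwise. Letting $t\to\infty$ gives $\inf_Kg(z,\cdot)=0$.

If $z\in H\setminus G$, then $z\in\bigcup_jE_{m,j}$ for only finitely many $m$. So $g(z,t\,d(z))=0$ for all large $t$, and $S(z)$ is unbounded.

If $z\notin H$, then for any $x\in K$ we can choose $m>\ell(x)$ and $j$ with $z\in E_{m,j}$. This gives $v_{m,j}(z,x)>0$. The infimum is not attained, and $S(z)=\emptyset$. □

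**Remark 4.1**

(i) In case (II), the exceptional sets $G\setminus\operatorname{int}G$ are exactly the $F_\sigma$ sets with empty interior. Thus Corollary 3.1(I) cannot be improved, even for scalar convex minimization.

(ii) If (H2) is strengthened to closedness with the weak topology on $X$, the proof of (I) shows that $G$ is open for every constant $K$. Our examples concern closedness in norm.

We next show that Theorem 3.1 is the only restriction on finite-dimensional images of solution mappings.

**Theorem 4.2** *Let $Z$ be a metric space. Let $\Sigma$ assign to each $z\in Z$ a nonempty compact convex subset of the closed unit ball $D$ of $\mathbb R^m$. The following are equivalent:*

(I) *for all $b\in\mathbb R^m$ and $\beta\in\mathbb R$, the set $\{z:\max_{\xi\in\Sigma(z)}\langle b,\xi\rangle<\beta\}$ is $F_\sigma$;*

(II) *$\Sigma(z)=\pi(S(z))$ for all $z$, for some admissible family with a constant bounded constraint set in a reflexive space $X$ and some bounded linear mapping $\pi:X\to\mathbb R^m$.*

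*In* (II) *one can take $X=\mathbb R^m\times\mathcal H$ and a family* (4.1) *for which $S(z)$ is the product of $\Sigma(z)$ and a singleton.*

*Proof* (II) ⇒ (I). Apply Theorem 3.1 to $V=\{x\in K:\langle b,\pi x\rangle\ge\beta\}$.

(I) ⇒ (II). For each $(b,\beta)\in\mathbb Q^m\times\mathbb Q$, write the set in (I) as a countable union of closed sets. List all the resulting triples as $(b_n,\beta_n,E_n)$. By strict separation,

$$\Sigma(z)=\{\xi\in D:\langle b_n,\xi\rangle\le\beta_n\text{ for every }n\text{ with }z\in E_n\}. \tag{4.3}$$

Define $a_n$ and $a$ by (4.2). On $K=D\times\{v\in\mathcal H:\|v\|\le1\}$, put

$$g(z,(\xi,v))=\|v\|^2-2\langle a(z),v\rangle+\sum_n\varepsilon_n\Big(\langle b_n,\xi\rangle-\beta_n-2^n(\|b_n\|+|\beta_n|)\langle a_n(z),v\rangle\Big)_+.$$

Choose $\varepsilon_n>0$ so that the series converges uniformly on $Z\times K$. Then $g$ is jointly continuous and convex in $(\xi,v)$.

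The sum of the first two terms is minimal exactly when $v=a(z)$. For this $v$, the number $2^n\langle a_n(z),v\rangle$ equals $0$ if $z\in E_n$, and equals $1$ otherwise. By (4.3), the nonnegative series then vanishes exactly when $\xi\in\Sigma(z)$. Hence $S(z)=\Sigma(z)\times\{a(z)\}$. □

**Remark 4.2** For $\Sigma(z)=\{h(z)\}$, condition (I) says that $h$ is of Baire class one, that is, preimages of open sets are $F_\sigma$. In particular, let $A=\bigcup_nA_n$ have empty interior, with each $A_n$ closed. Put $h(z)=1/\min\{n:z\in A_n\}$ on $A$, and $h=0$ elsewhere. This function is of Baire class one, so Theorem 4.2 gives a uniquely solvable family whose solution has first coordinate $h(z)$.

Every $z\in A$ is a limit of parameters outside $A$. A subsequence of their solutions has a weak limit with first coordinate $0\ne h(z)$. Thus (3.3) fails throughout $A$, and the exceptional set in Corollary 3.1(II) is also unavoidable.

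Finally we drop (H3), which is absent from the statement of [1, Theorem 4.1]. Let $G^D$ be the set of parameters for which $S^D$ is nonempty and bounded.

**Theorem 4.3** *Let $X$ be separable and reflexive, and let $Z$ be Polish. Let $K\subseteq X$ be closed and convex, with $\operatorname{int}\operatorname{barr}K\ne\emptyset$ and $K^\infty$ not locally compact. The sets $G^D$ arising from families on $K$ that satisfy* (H1) *and* (H2) *are exactly the Borel subsets of $Z$.*

*Proof* By (H2), the set $\Gamma=\{(z,d)\in Z\times B:d\in R(z)\}$ is closed. Its sections are convex, hence weakly compact. Since $X$ is separable, $B$ is compact and metrizable in the weak topology, and its weak and norm Borel sets coincide. By Lemma 2.1(vi), the projection of $\Gamma$ to $Z$ is Borel. By Lemma 2.3, this projection is $Z\setminus G^D$.

Conversely, let $A\subseteq Z$ be Borel. We realize $G^D=Z\setminus A$. By Lemma 2.1(v), there are a closed set $P\subseteq\mathbb N^{\mathbb N}$ and a continuous bijection $\psi:P\to A$. With the doubly indexed vectors of Lemma 4.1, define the continuous mapping

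$$\iota:\mathbb N^{\mathbb N}\to B,\qquad\iota(\nu)=\sum_n2^{-n}d_{n,\nu(n)}.$$

If $\nu(n)\ne\nu'(n)$, biorthogonality gives $\|\iota(\nu)-\iota(\nu')\|\ge2^{-n}/\sup_i\|b_i\|$. So convergence of $\iota(\nu_k)$ forces convergence of $\nu_k$. Consequently, $\Delta=\{(\psi(\nu),\iota(\nu)):\nu\in P\}$ is closed in $Z\times X$.

Put $L_z=\mathbb R_+\iota(\psi^{-1}(z))$ for $z\in A$, and $L_z=\{0\}$ otherwise. This mapping has a closed graph. Indeed, suppose that $x_k\in L_{z_k}$ and $(z_k,x_k)\to(z,x)$ with $x\neq0$. Then $\ell(x)>0$, and $(z_k,x_k/\ell(x_k))\in\Delta$ for large $k$. Hence $x\in L_z$. Define

$$F(z,0,x)=\{\operatorname{dist}(x,L_z)\,e\},\qquad F(z,y,x)=\{0\}\quad(y\ne0).$$

Then $M_z(0)=L_z$ and $M_z(y)=K$ for $y\ne0$. Conditions (H1) and (H2) follow, and $S^D(z)=L_z$. Therefore $G^D=Z\setminus A$. □

For instance, $G^D$ can be the set of irrational numbers in $[0,1]$. So even generic stability fails without (H3). If the constraint set also moves, no restriction remains, even in the plane.

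**Example 4.2** Let $A\subseteq[0,1]$ be arbitrary. For $p\in[0,1]$ put

$$K(p)=\operatorname{co}\big(\{(p,0)\}\cup([0,1]\times[1,\infty))\big)\subseteq\mathbb R^2.$$

This is the union of a fixed half-strip and a continuously moving triangle. So $K$ is upper and lower semicontinuous, and each barrier cone is a half-plane.

Let $F(y,x)=\{\|x-y\|e\}$ if $y\in A\times\{0\}$, and $F(y,x)=\{0\}$ otherwise. Each $K(p)$ contains at most one point of $A\times\{0\}$, so (H1) and (H2) hold. We have $S^D(p)=\{(p,0)\}$ for $p\in A$, and $S^D(p)=K(p)$ otherwise. Thus $G^D=A$. By Theorem 3.2, adding (H3) to these hypotheses forces $G^D$ to be $F_\sigma$.
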